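# A One-Inequality Convergence Proof for Hankel Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Hankel low-rank (HLR) method of Wang, Zhu, Gu, Wu, and Liu denoises seismic data by alternating minimization of a penalized least-squares objective. For a fixed rank bound and a fixed positive penalty, their theorem says that the iterates are bounded and that the differences of consecutive Hankel iterates tend to zero. It also says that every limit point is a feasible, stationary, coordinatewise minimum point that attains the limiting objective value. We derive the whole theorem from one inequality, obtained by expanding the objective once. At the current iterate, the inequality gives sufficient decrease. In the limit, it gives optimality in both blocks and Fréchet stationarity together. The proof needs no subdifferential calculus, and it does not require the best low-rank approximation to be unique.**

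***Index Terms*— Alternating minimization, coordinatewise minimum, Hankel matrix, low rank (LR), stationary point.**

## I. Introduction

A seismic record made up of a few linear events yields, at each temporal frequency, a Hankel matrix of low rank. Random noise raises that rank, and so noise can be attenuated by rank reduction, as in Cadzow filtering [1] and multichannel singular spectrum analysis [2]. Since rank reduction usually destroys the Hankel structure, Wang *et al.* [3] keep two matrices, one Hankel and one LR. They penalize the distance between the two and update them in turn. The main theoretical result of [3], its Theorem 1, describes the limit points of this iteration.

Two lines of research bear on that theorem. The first treats the blocks one at a time. One shows that a limit point is optimal in each block, and then uses differentiability to pass from the blocks to joint stationarity. Grippo and Sciandrone [4] analyze block methods under convex constraints, and Tseng [5] allows separable nonsmooth terms. The proof in [3] follows this pattern.

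A second line constructs a subgradient at each iterate and bounds it by the length of the step. Examples include proximal alternating minimization [6], nonconvex alternating projections [7], and the relax-and-split method [8]. This route leads to criticality for the limiting subdifferential, which under a rank constraint is weaker than the Fréchet stationarity asserted in [3] (see Section IV-B). A related penalized method for weighted Hankel problems is analyzed in [9].

Our starting point is that the calculation used for sufficient decrease in [3] and [7] already contains the rest of the theorem. That calculation expands the objective in one block while the other is frozen at its current value. If the other block is left free, just one more term appears. This term is bilinear, so it vanishes when only one block moves and is of second order when both move.

The contribution of this paper is the resulting proof of [3, Theorem 1], which consists of one expansion, one substitution, a routine compactness argument, and one passage to the limit. The theorem itself is due to [3]. The device of comparing an iteration with an arbitrary feasible point is also old. It underlies the three-point and five-point properties of Csiszár and Tusnády [10] (see also [11]) and the proximal gradient inequality of Beck and Teboulle [12, Lemma 2.3], where it serves to prove convergence to the optimal value.

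Section II sets out the problem and the algorithm. Section III proves the inequality and states the theorem. Section IV compares the proof with earlier ones, and Section V concludes. Appendix A deduces the theorem from the inequality.

## II. Preliminaries

All matrices are $M\times N$, and they may be real or complex. We write $\langle \boldsymbol A,\boldsymbol B\rangle=\operatorname{Re}\operatorname{tr}(\boldsymbol A^{\mathrm H}\boldsymbol B)$ and denote the associated Frobenius norm by $\|\cdot\|_F$. For a pair $\boldsymbol Z=(\boldsymbol H,\boldsymbol L)$, we put $\|\boldsymbol Z\|_F^2=\|\boldsymbol H\|_F^2+\|\boldsymbol L\|_F^2$.

Let $\mathbb H$ be the subspace of Hankel matrices. The orthogonal projector $\mathcal P_{\mathbb H}$ onto it averages each skew diagonal. For an integer $R\ge0$, let $\mathbb L$ be the set of matrices of rank at most $R$. This set is closed, because it is defined by the vanishing of all minors of order $R+1$. We write $\mathcal P_{\mathbb L}(\boldsymbol A)$ for the set of points of $\mathbb L$ nearest to $\boldsymbol A$. It is nonempty and may have more than one element.

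### A. Hankel Low-Rank Approximation

Given the data matrix $\boldsymbol D\in\mathbb H$ and a penalty $\lambda>0$, the problem studied in [3] is

$$\min_{\boldsymbol H\in\mathbb H,\ \boldsymbol L\in\mathbb L}\ f(\boldsymbol H,\boldsymbol L):=\|\boldsymbol D-\boldsymbol H\|_F^2+\lambda\|\boldsymbol H-\boldsymbol L\|_F^2. \tag{1}$$

**Algorithm 1** HLR Iteration [3]

**Initialization:** $\boldsymbol H_0=\boldsymbol D$ and $\boldsymbol L_0\in\mathcal P_{\mathbb L}(\boldsymbol D)$

**for** $k=0,1,2,\ldots$ **do**

$$\boldsymbol H_{k+1}=\frac1{1+\lambda}\mathcal P_{\mathbb H}(\boldsymbol D+\lambda\boldsymbol L_k) \tag{2}$$

$$\boldsymbol L_{k+1}\in\mathcal P_{\mathbb L}(\boldsymbol H_{k+1}) \tag{3}$$

**end for**

We abbreviate $\boldsymbol Z_k=(\boldsymbol H_k,\boldsymbol L_k)$ and $f_k=f(\boldsymbol Z_k)$. The matrix $\boldsymbol H_0$, which is not specified in [3], has no effect on the later iterates.

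### B. Optimality Conditions

Let $g$ equal $f$ on $\mathbb H\times\mathbb L$ and $+\infty$ elsewhere.

*Definition 1:* Let $\boldsymbol Z^\star=(\boldsymbol H^\star,\boldsymbol L^\star)\in\mathbb H\times\mathbb L$.

- It is a *coordinatewise minimum point* of (1) if $g(\boldsymbol H,\boldsymbol L)\ge g(\boldsymbol Z^\star)$ whenever $\boldsymbol H=\boldsymbol H^\star$ or $\boldsymbol L=\boldsymbol L^\star$.
- It is a *stationary point* of (1) if zero is a Fréchet subgradient of $g$ at $\boldsymbol Z^\star$, that is,

$$\liminf_{\boldsymbol Z\to\boldsymbol Z^\star,\ \boldsymbol Z\ne\boldsymbol Z^\star}\frac{g(\boldsymbol Z)-g(\boldsymbol Z^\star)}{\|\boldsymbol Z-\boldsymbol Z^\star\|_F}\ge0. \tag{4}$$

These are conditions (27)–(29) of [3]. (The inequality for a coordinatewise minimum is printed in reverse in [3, Definition 1].) Both conditions need to be checked only against feasible pairs.

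## III. Convergence From One Inequality

### A. The Comparison Inequality

The following result compares the outcome of one iteration with an arbitrary feasible pair.

*Lemma 1:* For every $k\ge0$ and every $(\boldsymbol H,\boldsymbol L)\in\mathbb H\times\mathbb L$,

$$f(\boldsymbol H,\boldsymbol L)\ \ge\ f_{k+1}+(1+\lambda)\|\boldsymbol H-\boldsymbol H_{k+1}\|_F^2-2\lambda\langle\boldsymbol H-\boldsymbol H_{k+1},\,\boldsymbol L-\boldsymbol L_k\rangle. \tag{5}$$

*Proof:* Put $\boldsymbol\Delta=\boldsymbol H-\boldsymbol H_{k+1}\in\mathbb H$. Expanding the squares in (1) gives

$$f(\boldsymbol H,\boldsymbol L)=f(\boldsymbol H_{k+1},\boldsymbol L)+(1+\lambda)\|\boldsymbol\Delta\|_F^2+2\langle\boldsymbol\Delta,\,(1+\lambda)\boldsymbol H_{k+1}-\boldsymbol D-\lambda\boldsymbol L\rangle.$$

By (3), the first term is at least $f_{k+1}$. By (2), $(1+\lambda)\boldsymbol H_{k+1}$ differs from $\boldsymbol D+\lambda\boldsymbol L_k$ by a matrix orthogonal to $\mathbb H$, so the last term equals $2\lambda\langle\boldsymbol\Delta,\boldsymbol L_k-\boldsymbol L\rangle$. ∎

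### B. Convergence of Algorithm 1

We can now state the theorem of Wang *et al.* [3].

*Theorem 1 (Convergence of Algorithm 1):* Fix $\lambda>0$ and $R\ge0$, and let $\{\boldsymbol Z_k\}$ be produced by Algorithm 1 with any choice of nearest points in $\mathbb L$.

1) The Hankel iterates satisfy $\|\boldsymbol H_k-\boldsymbol H_{k+1}\|_F\to0$.
2) The sequence $\{\boldsymbol Z_k\}$ is bounded, and so it has a convergent subsequence. The limit $\boldsymbol Z^\star$ of any such subsequence lies in $\mathbb H\times\mathbb L$ and satisfies $f(\boldsymbol Z^\star)=\inf_k f_k$.
3) Every such $\boldsymbol Z^\star$ is both a coordinatewise minimum point and a stationary point of (1).

Appendix A reads these three statements off (5). As in [3], the theorem concerns limit points, and it asserts neither convergence of the whole sequence nor global optimality.

The matrix $\boldsymbol L_{k+1}$ enters (5) only through the number $f_{k+1}$. We therefore never need $\boldsymbol L_{k+1}$ to be close to $\boldsymbol L_k$, and ties among singular values cause no difficulty. Moreover, the proof uses only that $\mathbb H$ is a subspace and that $\mathbb L$ is nonempty and closed. It thus applies unchanged to the block Hankel matrices used for 3-D data.

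## IV. Comparison With Earlier Proofs

Nothing in this section is needed for the proof of Theorem 1.

### A. Block-by-Block Arguments

The proof in [3] can be shortened by standard means, so it is not the only benchmark. Table I also lists the shortest argument that we can assemble from the techniques of [4]–[7].

TABLE I
STEPS IN THREE PROOFS OF THEOREM 1

| Conclusion | Proof in [3] | Shortened standard proof | This paper |
|---|---|---|---|
| Sufficient decrease | Expansion in $\boldsymbol H$ | Expansion in $\boldsymbol H$ | Expansion in $\boldsymbol H$, giving (5) |
| Boundedness | Induction on norms | Sublevel set | Sublevel set |
| Feasibility and value of the limit | Semicontinuity of indicator functions | Closedness and continuity | Closedness and continuity |
| Optimality in $\boldsymbol L$ | Limit of the $\boldsymbol L$-step | Limit of the $\boldsymbol L$-step | Limit of (5) |
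| Optimality in $\boldsymbol H$ | Limit of the $\boldsymbol H$-step | Limit of the $\boldsymbol H$-step | Same limit |
| Stationarity | Taylor expansion and recombination of the blocks | Second expansion, or sum and product rules for subdifferentials | Same limit |

Our treatment of part 2) is the standard one. The saving lies in part 3), where three arguments become one. In particular, no separate step is needed to show that a coordinatewise minimum point is stationary. This work has not been moved into Lemma 1, whose proof is the expansion that the other proofs already need for part 1), written with $\boldsymbol L$ in place of $\boldsymbol L_k$.

### B. Subgradient Arguments

A point is *limiting critical* for $g$ if it is a limit of feasible points at which $g$ has Fréchet subgradients tending to zero. Under a rank constraint, this is known to be weaker than Fréchet stationarity [13], [14]. A small example shows that the gap occurs in (1).

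Take $M=N=2$, $R=\lambda=1$, $\boldsymbol D=\operatorname{diag}(2,0)$, and $\overline{\boldsymbol H}=\operatorname{diag}(1,0)$. Let $\boldsymbol E_t=\operatorname{diag}(0,t)$ with $t\ne0$. Then

$$\nabla f(\overline{\boldsymbol H},\boldsymbol E_t)=(-2\boldsymbol E_t,\ 2\boldsymbol E_t-2\overline{\boldsymbol H}).$$

Since $\overline{\boldsymbol H}$ is normal to the manifold of rank-one matrices at $\boldsymbol E_t$, the pair $(-2\boldsymbol E_t,2\boldsymbol E_t)$ is a Fréchet subgradient of $g$ at $(\overline{\boldsymbol H},\boldsymbol E_t)$. Letting $t\to0$ shows that $(\overline{\boldsymbol H},\boldsymbol 0)$ is limiting critical. However, $f(\overline{\boldsymbol H},s\overline{\boldsymbol H})=1+(1-s)^2$ has slope $-2$ at $s=0$, so this point has neither property in Definition 1. An argument that ends at limiting criticality therefore needs a further step to reach part 3).

Fréchet stationarity of limit points is known for projected gradient descent with backtracking [14] or with a sufficiently short constant step [15]. The latter work also gives a quadratic lower bound at limit points, as we do in (7) below.

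## V. Conclusion

We proved the convergence theorem of [3], for a fixed rank bound and a fixed positive penalty, from the single inequality (5). Its square term gives the decrease of the objective. Its bilinear term gives coordinatewise minimality and stationarity of the limit points.

## Appendix A
## Proof of Theorem 1

### A. Proof of Part 1)

Taking $(\boldsymbol H,\boldsymbol L)=(\boldsymbol H_k,\boldsymbol L_k)$ in (5) gives

$$f_k-f_{k+1}\ge(1+\lambda)\|\boldsymbol H_k-\boldsymbol H_{k+1}\|_F^2.$$

Thus the nonnegative sequence $\{f_k\}$ is nonincreasing and converges to $\inf_kf_k$. The left side tends to zero, and hence so does the right side.

### B. Proof of Part 2)

The bound $f_k\le f_0$ controls both $\|\boldsymbol D-\boldsymbol H_k\|_F$ and $\|\boldsymbol H_k-\boldsymbol L_k\|_F$, so $\{\boldsymbol Z_k\}$ is bounded and has a convergent subsequence. Let $\boldsymbol Z_{k_m}\to\boldsymbol Z^\star=(\boldsymbol H^\star,\boldsymbol L^\star)$ be any such subsequence. Then $\boldsymbol Z^\star$ lies in the closed set $\mathbb H\times\mathbb L$, and $f(\boldsymbol Z^\star)=\lim_mf_{k_m}=\inf_kf_k$ by continuity.

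### C. Proof of Part 3)

We have $\boldsymbol L_{k_m}\to\boldsymbol L^\star$, and the preceding two parts give $\boldsymbol H_{k_m+1}\to\boldsymbol H^\star$ and $f_{k_m+1}\to f(\boldsymbol Z^\star)$. Fix $\boldsymbol Z=(\boldsymbol H,\boldsymbol L)\in\mathbb H\times\mathbb L$, discard the square term in (5), and let $k=k_m\to\infty$. This yields

$$f(\boldsymbol Z)-f(\boldsymbol Z^\star)\ge-2\lambda\langle\boldsymbol H-\boldsymbol H^\star,\,\boldsymbol L-\boldsymbol L^\star\rangle. \tag{6}$$

The right side vanishes if $\boldsymbol H=\boldsymbol H^\star$ or $\boldsymbol L=\boldsymbol L^\star$, so $\boldsymbol Z^\star$ is a coordinatewise minimum point. Since $2\langle\boldsymbol A,\boldsymbol B\rangle\le\|\boldsymbol A\|_F^2+\|\boldsymbol B\|_F^2$, inequality (6) also gives

$$f(\boldsymbol Z)-f(\boldsymbol Z^\star)\ge-\lambda\|\boldsymbol Z-\boldsymbol Z^\star\|_F^2. \tag{7}$$

The quotient in (4) is therefore at least $-\lambda\|\boldsymbol Z-\boldsymbol Z^\star\|_F$, and $\boldsymbol Z^\star$ is stationary. ∎
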